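# Confidence caps for the mode of weak directional signals: the optimal way to discard the antipode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Watson test for the mode of a directional signal keeps its level however weak the signal is, but its confidence zone has a second component, centred at the antipode of the estimate. We ask whether this component is needed. Every zone whose coverage equals the nominal level at all signal strengths covers the antipode as often as the mode. We show that all such zones are inadmissible. The improvement reports the whole sphere unless a Rayleigh test rejects uniformity at a specific level, and otherwise reports the half of the Watson zone that contains the estimate. At every positive strength of the contiguous regime, this rule has both a larger coverage probability and a smaller expected area than the Watson zone. Beyond contiguity, it halves the area. Although it is a pre-test rule, it is admissible in the limiting experiment: any other valid zone is strictly larger there at all sufficiently large strengths. The domination also holds at fixed sample sizes under Fisher–von Mises–Langevin distributions, and conditionally on detection. For 95% confidence on the ordinary sphere, the optimal pre-test level is 6.3%.

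*MSC.* Primary 62H11, 62F25; secondary 62C15, 62G20.

*Keywords.* Admissibility, confidence zones, contiguity, directional statistics, preliminary tests.

## 1. Introduction

Let $X_{n1},\dots,X_{nn}$ be a random sample on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, $p\ge2$, from a distribution that is rotationally symmetric about its mode $\theta$. When this distribution is close to uniform, $\theta$ is barely identified and standard asymptotic approximations may fail. Paindaveine and Verdebout (2017), hereafter PV, studied this situation by letting the signal strength vanish at an arbitrary rate. They showed that the score test of Watson (1983), unlike the Wald test, has the same asymptotic null distribution at every rate, and they studied its Le Cam optimality. Their analysis was extended to high dimensions in Paindaveine and Verdebout (2020).

Fix $\alpha\in(0,1)$ and write $q=\chi^2_{p-1,1-\alpha}$. Inverting the Watson test gives the zone
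$$
C_n^W=\Big\{\vartheta\in\mathcal S^{p-1}:\ W_n(\vartheta):=\frac{n(p-1)\bar X_n'(I_p-\vartheta\vartheta')\bar X_n}{1-\frac1n\sum_{i}(X_{ni}'\vartheta)^2}\le q\Big\}.
$$
This zone is symmetric about the origin, so half of it lies in the hemisphere opposite to the spherical mean. PV meet this feature in their cosmic ray example. They favour the half that contains the estimate, but warn that this half alone does not have the nominal confidence level. Its coverage indeed falls to $(1-\alpha)/2$ as the signal vanishes.

Can the antipodal half be discarded without widening the other half, and what is the best way to do so? We show that the answer is
$$
C_n^*=\begin{cases}\mathcal S^{p-1}&\text{if } np\|\bar X_n\|^2\le r_*^2,\\[1mm] C_n^W\cap\{\vartheta:\vartheta'\bar X_n>0\}&\text{otherwise,}\end{cases}\tag{1.1}
$$
where $r_*$ depends only on $p$ and $\alpha$. The quantity $np\|\bar X_n\|^2$ is the Rayleigh statistic, so (1.1) first tests for a signal and then locates it. We prove that this rule is asymptotically valid in all regimes. Under contiguity, it improves on the Watson zone in coverage and in size simultaneously. It is also the only valid rule in the limiting experiment that is at least as small as each competitor at all sufficiently large strengths.

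The limiting problem is to estimate the direction of a Gaussian mean. For $p=2$, the Watson zone then becomes the set of Fieller (1954) and of Anderson and Rubin (1949). In general, its near half is the known-variance form of the confidence cone for a direction of steepest ascent (Box and Draper, 1987). The closest optimality results concern procedures with *exact* level. Koschat (1987) characterizes Fieller's solution among exact procedures, and Moreira (2009) shows that the just-identified Anderson–Rubin test is uniformly most powerful unbiased. Sign information does not improve on that test among unbiased tests, as discussed by Andrews and Armstrong (2017), who exploit the sign for point estimation instead. Without exactness, Elliott, Müller and Watson (2015) give a numerical method for approaching optimal weighted average power. That valid zones must sometimes be uninformative goes back to Gleser and Hwang (1987) and Dufour (1997).

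To our knowledge, neither the inadmissibility of the Watson zone nor an explicit optimum among all valid zones was known. The first result recalls the improved confidence sets of Hwang and Casella (1982), although here it holds in every dimension and the improvement is equivariant. The second contrasts with the inadmissibility of pre-test estimators (Sclove, Morris and Radhakrishnan, 1972).

Our proofs draw on three classical ideas. Expected volume is an integral of false coverage probabilities (Pratt, 1961). Monotone likelihood ratios can control sign errors in a stagewise procedure (Shaffer, 1980). Admissibility can be proved by sending the alternative to infinity (Birnbaum, 1955; Stein, 1956). We combine the last idea with an explicit mixture of coverage constraints, which moves with the alternative.

Section 2 describes the limiting experiment and explains why exact zones are bipolar. Section 3 gives the domination result, and Section 4 the optimality results. Section 5 transfers them to directional data. Section 6 treats fixed sample sizes and conditional coverage. We return to the cosmic ray example in Section 7 and conclude in Section 8. All proofs are in the appendix.

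## 2. The limiting experiment and the bipolarity of exact zones

We use the asymptotic scenarios of PV. Let $e_{n1}$ and $\tilde e_{n2}$ be the mean and variance of $X_{n1}'\theta$. A sequence of rotationally symmetric distributions is in an *$\eta_n$-neighbourhood of uniformity with locality parameter $\xi>0$* if
$$
\eta_n\to0,\qquad e_{n1}=\eta_n\xi/\sqrt p+o(\eta_n),\qquad \tilde e_{n2}\to1/p .
$$
It is *beyond contiguity*, *under contiguity* or *under strict contiguity* according as $\sqrt n\eta_n$ tends to $\infty$, $1$ or $0$. It is *away from uniformity* if $e_{n1}$ and $\tilde e_{n2}$ have positive limits, with $\lim(e_{n1}^2+\tilde e_{n2})<1$.

In all four regimes, $W_n(\theta)$ is asymptotically $\chi^2_{p-1}$ (PV, Theorem 3.1). Under contiguity, $Z_n:=\sqrt{np}\,\bar X_n$ converges in distribution to
$$
Z\sim{\rm P}_{\xi\theta}:=\mathcal N(\xi\theta,I_p).\tag{2.1}
$$
The same holds with $\xi=0$ under strict contiguity (PV, proof of Theorem 2.1). Until Section 5, we work in the experiment (2.1), with $\theta\in\mathcal S^{p-1}$ and $\xi\ge0$ both unknown. A *zone* is a jointly measurable, possibly randomized, subset $C=C(Z)$ of the sphere.

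**Definition 2.1.** A zone $C$ is *honest* if ${\rm P}_{\xi\theta}[\theta\in C]\ge1-\alpha$ for all $\theta$ and all $\xi\ge0$. It is *exact* if equality always holds.

Exactness is the limiting form of the robustness established by PV. The Watson zone becomes
$$
C^W=\{\vartheta:\|Z\|^2-(\vartheta'Z)^2\le q\}.
$$
It is exact. It equals the whole sphere if $\|Z\|^2\le q$, and is otherwise a pair of opposite caps of angular radius $\arcsin(\sqrt q/\|Z\|)$.

Let $\sigma$ be the uniform probability measure on the sphere. A *weight* is a non-increasing function $\ell:[-1,1]\to[0,1]$ that is positive on $[-1,1)$. We measure the size of a zone by
$$
A^\ell_C(\xi)=\int{\rm E}_{\xi\theta}\Big[\int_C\ell(\theta'\vartheta)\,d\sigma(\vartheta)\Big]d\sigma(\theta).\tag{2.2}
$$
For $\ell\equiv1$, this is the expected area, written $A_C(\xi)$. Other weights penalize distant false values more heavily. For a rotation-equivariant zone, the expectation does not depend on $\theta$. For other zones, a lower bound on (2.2) is also a lower bound on the maximum over $\theta$.

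For unit vectors with $\theta'\vartheta=u$, let
$$
\pi_C(\xi,u)=\int{\rm P}_{\xi O\theta}[O\vartheta\in C]\,dO,
$$
where $dO$ is the Haar probability measure on the orthogonal group. This is the average probability of covering a point at angle $\arccos u$ from the mode. The subscript $W$ refers to $C^W$. Our starting point is the following form of the classical optimality of Fieller-type sets.

**Theorem 2.1.** *(i) If $C$ is honest, then $\pi_C(\xi,u)\ge\pi_W(\xi,u)$ for all $\xi\ge0$ and $u\in[0,1]$. In particular, $A_C(\xi)\ge\frac12A_W(\xi)$.*

*(ii) If $C$ is exact, then $\pi_C(\xi,-1)=1-\alpha$ and $A_C^\ell(\xi)\ge A_W^\ell(\xi)$ for every $\xi\ge0$ and every weight $\ell$.*

Bipolarity is thus a consequence of exactness, and the Watson zone is uniformly smallest among exact zones. Part (i) leaves room for an honest zone to gain a factor of two in area, and no more.

## 3. Discarding the antipode

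For $r\ge0$, define
$$
C_r=\begin{cases}\mathcal S^{p-1}&\text{if }\|Z\|\le r,\\ C^W\cap\{\vartheta:\vartheta'Z>0\}&\text{if }\|Z\|>r.\end{cases}
$$
The probability ${\rm P}_0[\theta\in C_r]$ increases continuously and strictly from $(1-\alpha)/2$ to one. We let $r_*$ be the unique solution of
$$
{\rm P}_0[\theta\in C_{r_*}]=1-\alpha .\tag{3.1}
$$
We call $C^*=C_{r_*}$ the *protected cap*, and denote its sizes by $A_*^\ell$ and $A_*$. The level of its preliminary test is $\gamma_*={\rm P}[\chi^2_p>r_*^2]$.

**Theorem 3.1.** *Let $p\ge2$ and $\alpha\in(0,1)$.*

*(i) The zone $C_r$ is honest if and only if $r\ge r_*$. Moreover, $r_*^2>q$ and $\alpha<\gamma_*<2\alpha$.*

*(ii) For every $\xi>0$, every $\theta$ and every weight $\ell$,*
$$
{\rm P}_{\xi\theta}[\theta\in C^*]>1-\alpha\qquad\text{and}\qquad A^\ell_*(\xi)<A^\ell_W(\xi).
$$

*(iii) For every $\xi\ge0$,*
$$
\tfrac12{\rm P}_{\xi\theta}[\|Z\|\le r_*]\le A_*(\xi)-\tfrac12A_W(\xi)\le{\rm P}_{\xi\theta}[\|Z\|\le r_*],
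$$
*and $A_*(\xi)/A_W(\xi)\to1/2$ as $\xi\to\infty$.*

By Theorem 2.1(ii), the protected cap improves on *every* exact zone, in coverage and in size, at every positive strength. This does not contradict the optimality of the Watson test against nearby alternatives. The protected cap covers false values in the hemisphere of the mode at least as often as $C^W$ does, and it more than compensates in the other hemisphere.

Since $\gamma_*>\alpha$, a Rayleigh test at level $\alpha$ always gives enough protection, and the critical value $q$ need not be raised. By comparison, the likelihood ratio statistic $\|Z\|^2-(\theta'Z)_+^2$ has distribution $\frac12\chi^2_{p-1}+\frac12\chi^2_p$ at $\xi=0$. Inverting it with a constant critical value therefore requires a value above $q$, which costs a constant factor in area at large strengths.

For $p=3$, equation (3.1) is explicit. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $r^2\ge q$ and $x_r=(r^2-q)^{1/2}$, splitting the range of $\theta'Z$ at $-r$ and $x_r$ gives
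$$
N(r):={\rm P}_0[\theta\notin C_r]=\Phi(-r)+(r+x_r)\varphi(r)+\alpha\Phi(-x_r).\tag{3.2}
$$
With $\alpha=5\%$, this yields $r_*^2\approx7.28$ and $\gamma_*\approx6.3\%$. Reporting the connected component of $C^W$ that contains the estimate amounts to taking $r^2=q\approx5.99$, and has coverage $91.9\%$ at $\xi=0$.

## 4. Optimality of the protected cap

The protected cap jumps from the whole sphere to less than a hemisphere as $\|Z\|$ crosses $r_*$. One might expect a smoother rule to dominate it. The next result shows that no rule does. Write
$$
\underline A(\xi)=\inf\{A_C(\xi):C\text{ honest}\}
$$
for the area envelope, in which the zone may be tailored to the strength at which it is judged.

**Theorem 4.1.** *(i) Let $C$ be any honest zone with ${\rm E}_0[\sigma(C\triangle C^*)]>0$, and let $\ell$ be any weight. Then there exists $\xi_0$ such that*
$$
A_C^\ell(\xi)>A_*^\ell(\xi)\qquad\text{for all }\xi\ge\xi_0 .
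$$
*In particular, $C^*$ is admissible among honest zones.*

*(ii) For every $\xi>0$, $\underline A(\xi)<A_*(\xi)$. Consequently, no honest zone has minimal expected area at all strengths.*

The competitor in (i) need not be equivariant or connected, and the optimum does not depend on $\ell$. Thus the preliminary test, its statistic and its level are all determined by optimality. Part (ii) shows that uniform optimality is unattainable.

The threshold $\xi_0$ depends on the competitor. The next result compares $C^*$ with all competitors at once.

**Theorem 4.2.** *(i) For fixed $p$ and $\alpha$, as $\xi\to\infty$,*
$$
\underline A(\xi)-\tfrac12A_W(\xi)=\big(1+O(\xi^{-1})\big)\big(A_*(\xi)-\tfrac12A_W(\xi)\big).
$$

*(ii) For fixed $p$, as $\alpha\to0$,*
$$
\sup_{\xi\ge0}\frac{A_*(\xi)}{\underline A(\xi)}\to1 .
$$

The leading term $\frac12A_W(\xi)$ of the envelope is of order $\xi^{1-p}$. The remainder is $\exp(-\xi^2/2+r_*\xi+o(\xi))$, and part (i) says that the protected cap matches even this remainder, including its constant. Part (ii) says that, at high confidence, a single zone is nearly smallest at all strengths simultaneously. For the Watson zone, the corresponding supremum equals two at every $\alpha$, by Theorems 2.1(i) and 3.1(iii).

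## 5. Adaptive optimality for directional data

We now return to the zone $C_n^*$ in (1.1). Its definition involves neither the regime nor the shape of the distribution.

**Theorem 5.1.** *Consider any sequence of rotationally symmetric distributions with mode $\theta$, in one of the regimes of Section 2.*

*(i) Away from uniformity and beyond contiguity, ${\rm P}[\theta\in C_n^*]\to1-\alpha$, and $\sigma(C_n^*)=\frac12\sigma(C_n^W)$ with probability tending to one.*

*(ii) Under contiguity with locality parameter $\xi$, ${\rm P}[\theta\in C_n^*]$ has a limit larger than $1-\alpha$. For every weight $\ell$, the sizes of $C_n^*$ and $C_n^W$ converge to $A_*^\ell(\xi)$ and $A_W^\ell(\xi)$, the former being strictly smaller.*

*(iii) Under strict contiguity, the coverage probability and the expected area of $C_n^*$ both tend to $1-\alpha$.*

For lower bounds, we use the parametric models of PV. Fix a non-decreasing $f:\mathbb R\to\mathbb R^+$, twice differentiable at zero, with $f(0)=f'(0)=1$. Let ${\rm P}^{(n)}_{\xi\theta}$ be the law of a sample from the density proportional to $f(\kappa_nx'\theta)$, with $\kappa_n=\xi\sqrt{p/n}$. Define $A_{C_n}^\ell(\xi)$ by (2.2) under these laws. A sequence of zones $(C_n)$, which may use the whole sample and the function $f$, is *honest along $(\xi_n)$* if
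$$
\liminf_n{\rm P}^{(n)}_{\xi_n\theta}[\theta\in C_n]\ge1-\alpha\qquad\text{for every }\theta .
$$
Let $v$ be the volume of a $(p-1)$-dimensional ball of radius $\sqrt q$, divided by the surface area of $\mathcal S^{p-1}$.

**Theorem 5.2.** *(i) (Beyond contiguity.) Let $\xi_n\to\infty$ with $\xi_n=o(\sqrt n)$. If $(C_n)$ is honest along $(\xi_n)$, then*
$$
\liminf_n\xi_n^{p-1}A_{C_n}(\xi_n)\ge v=\lim_n\xi_n^{p-1}A_{C_n^*}(\xi_n).
$$

*(ii) (Under contiguity.) Let $(C_n)$ be honest along every positive constant sequence. Then $\liminf_nA_{C_n}(\xi)\ge\underline A(\xi)$ for all $\xi$. Moreover, either $\sigma(C_n\triangle C_n^*)\to0$ in ${\rm P}_0^{(n)}$-probability, or for every weight $\ell$,*
$$
\limsup_nA^\ell_{C_n}(\xi)>\lim_nA^\ell_{C_n^*}(\xi)\qquad\text{for all sufficiently large }\xi .
$$

*(iii) (Under strict contiguity.) If $\xi_n\to0$ and $(C_n)$ is honest along $(\xi_n)$, then $\liminf_nA_{C_n}(\xi_n)\ge1-\alpha$.*

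The zone $C_n^*$ therefore has asymptotically minimal area beyond contiguity and under strict contiguity, and it inherits the optimality of Section 4 under contiguity. These properties hold at every $f$.

## 6. Fixed sample sizes and conditional coverage

The domination in Theorem 3.1 does not depend on the Gaussian approximation. Let $\nu$ be a rotation-invariant probability measure on $\mathbb R^p$ with finite exponential moments. Assume that, under $\nu$, the norm has a density that is almost everywhere positive on an interval $(a,b)$ and zero elsewhere. Consider the model
$$
d{\rm P}_{\xi\theta}(z)=m(\xi)^{-1}e^{\xi\theta'z}\,d\nu(z),\qquad \xi\ge0,\ \theta\in\mathcal S^{p-1},\tag{6.1}
$$
where $m(\xi)$ is the normalizing constant. Let $\rho(x)$ be the conditional $(1-\alpha)$-quantile of $\|Z\|$ given $\theta'Z=x$. It does not depend on $\xi$ or $\theta$. The counterpart of the Watson zone is the exact zone
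$$
C^\nu=\{\vartheta:\|Z\|\le\rho(\vartheta'Z)\}.
$$
Define its protected version as in Section 3, with $C^\nu$ in place of $C^W$ and with (3.1) solved under $\nu$.

**Theorem 6.1.** *Let $p\ge3$ in the model (6.1). The protected version of $C^\nu$ is either the whole sphere or a cap centred at $Z/\|Z\|$. At every $\xi>0$, it has a strictly larger coverage probability than $C^\nu$ and, for every weight, a strictly smaller size. No smaller threshold gives an honest zone.*

Take for $\nu$ the law of the sum of $n\ge2$ independent uniform unit vectors. Then (6.1) is the law of the resultant of a Fisher–von Mises–Langevin sample with concentration $\xi$, and $C^\nu$ inverts the classical conditional test (Watson and Williams, 1956; Stephens, 1962). Theorem 6.1 improves on this zone at every sample size and every positive concentration. For $p=3$ and a sufficiently long resultant, the reported cap is the cone of Fisher (1953).

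A second application concerns selection. If a zone is published only when a signal has been detected, the relevant coverage is conditional on detection (Olshen, 1973; Fithian, Sun and Taylor, 2014). Neither $C^W$ nor $C^*$ is honest in this sense. For $p=3$, $\alpha=5\%$ and detection by a $5\%$ Rayleigh test, (3.2) gives conditional coverages at $\xi=0$ of $39.0\%$ and $19.5\%$, respectively.

Conditioning on $\|Z\|>c$ preserves the form (6.1), so Theorem 6.1 supplies a remedy. On the ordinary sphere, only the threshold changes, and optimality is retained.

**Theorem 6.2.** *Let $p=3$, and condition the experiment (2.1) on $\|Z\|>c$, where ${\rm P}_0[\|Z\|>c]=\gamma$. Let $r_c$ solve $N(r_c)=\alpha\gamma$, with $N$ as in (3.2). Then $C_{r_c}$ is conditionally honest. Theorem 4.1(i) holds for $C_{r_c}$, with all probabilities and expectations taken conditionally.*

For $\alpha=\gamma=5\%$, this gives $r_c^2\approx14.1$, which corresponds to a Rayleigh $p$-value of about $0.0028$.

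The reported cap also has a Bayesian guarantee for each data set, under the harmonic prior of Stein (1981).

**Theorem 6.3.** *In the experiment (2.1), with $p\ge2$, give $\mu=\xi\theta$ the prior $\|\mu\|^{2-p}d\mu$. If $r^2\ge q$, then the posterior probability that $\theta\in C_r$ is at least $1-\alpha$, for every value of $Z$.*

## 7. Real data example

PV analyse $n=148$ arrival directions of cosmic rays on $\mathcal S^2$. They report that the Rayleigh test rejects uniformity at the $5\%$ level, so that
$$
np\|\bar X_n\|^2>\chi^2_{3,0.95}\approx7.81>r_*^2\approx7.28 .
$$
This fact alone determines $C_n^*$. It is the half of their Watson zone that contains the spherical mean, shown in light green in their Figure 4.

Their warning is correct for the rule that always reports this half. For these data, however, the same region is the value taken by an asymptotically honest $95\%$ zone with the optimality properties of Section 5. The antipodal component can be dropped, which halves the area.

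If these data are regarded as having been selected because of the Rayleigh rejection, the threshold of Theorem 6.2 applies instead. The same region should then be reported only if the Rayleigh statistic exceeds $14.1$. PV do not give its value, and we have not reanalysed the data.

## 8. Summary

The antipodal half of the Watson zone is the price of exact coverage at all signal strengths. Once coverage may exceed the nominal level, this half can be discarded after a Rayleigh test, with no widening of the remaining half.

At the level determined by (3.1), the resulting rule dominates every exact zone under contiguity. It is admissible in the limiting experiment, and is smaller there than any other honest zone at all sufficiently large strengths. Beyond contiguity, it attains the minimal area, which is half that of the Watson zone.

For $p\ge3$, the domination extends to fixed sample sizes and to inference after detection. Optimality after detection is proved for $p=3$ only, and we make no optimality claim at fixed sample size.

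## Appendix A: Proofs

We first reduce zones to tests, in the general model (6.1). The experiment (2.1) is the case $\nu=\mathcal N(0,I_p)$, with $m(\xi)=e^{\xi^2/2}$ and $\rho(x)=(x^2+q)^{1/2}$.

Fix a unit vector $\theta_0$, and write
$$
x=\theta_0'z,\qquad R=\|z\|,\qquad y=(R^2-x^2)^{1/2}.
$$
Call a function of $z$ *invariant* if it depends only on $(x,y)$. To a zone $C$, associate the invariant function
$$
\psi(z)=\int\mathbf 1\{O\theta_0\in C(Oz)\}\,dO,\tag{A.1}
$$
averaged also over any randomization. Then ${\rm E}_{\xi\theta}[\psi]=\pi_C(\xi,\theta'\theta_0)$. Conversely, every invariant $\psi$ with values in $[0,1]$ arises from the equivariant zone $\{O\theta_0:\psi(O'z)>V\}$, with $V$ uniform on $[0,1]$.

Let $\omega$ be the law of $\theta_0'\vartheta$ under $\sigma$. Let $H_k(t)={\rm E}[e^{tU_1}]$, with $U$ uniform on $\mathcal S^{k-1}$. This function is strictly increasing on $[0,\infty)$, and $H_k(t)\le e^t$ there. By Fubini's theorem,
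$$
A_C^\ell(\xi)=\int\ell(u)\pi_C(\xi,u)\,d\omega(u)=\frac1{m(\xi)}\int\psi K\,d\nu,\tag{A.2}
$$
where
$$
K(z)=\int\ell(\theta_0'\vartheta)e^{\xi\vartheta'z}d\sigma(\vartheta)=\int_{-1}^1\ell(u)e^{\xi ux}H_{p-1}\big(\xi y\sqrt{1-u^2}\big)\,d\omega(u).\tag{A.3}
$$
For the exact zone $C^\nu$ and its protected version with threshold $r$, the function $\psi$ is the indicator of
$$
\mathcal W=\{R\le\rho(x)\}\qquad\text{and}\qquad\mathcal A_r=\{R\le r\}\cup(\mathcal W\cap\{x>0\}),
$$
respectively. We write $\mathcal A_*=\mathcal A_{r_*}$. Since $C^*$ is equivariant and non-randomized,
$$
\int|\psi-\mathbf 1_{\mathcal A_*}|\,d\nu={\rm E}_0[\sigma(C\triangle C^*)].\tag{A.4}
$$

**Proof of Theorem 2.1.** Put $t=\xi\sqrt{1-u^2}$. Averaging the likelihood over the orthogonal maps that fix $\theta_0$ gives
$$
\pi_C(\xi,u)=e^{-t^2/2}\,{\rm E}_{\xi u\theta_0}[\psi H_{p-1}(ty)].
$$
Here $\mathcal W=\{y^2\le q\}$, so $(\psi-\mathbf 1_{\mathcal W})\big(H_{p-1}(ty)-H_{p-1}(t\sqrt q)\big)\ge0$ pointwise. Hence
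$$
\pi_C(\xi,u)-\pi_W(\xi,u)\ge e^{-t^2/2}H_{p-1}(t\sqrt q)\big({\rm E}_{\xi u\theta_0}[\psi]-(1-\alpha)\big).\tag{A.5}
$$
For $u\ge0$, honesty makes the right-hand side non-negative. Since $\pi_W$ is even in $u$, part (i) follows from (A.2).

If $C$ is exact, the analytic function $s\mapsto{\rm E}_{s\theta_0}[\psi]$ equals $1-\alpha$ on $[0,\infty)$, hence on $\mathbb R$. This gives $\pi_C(\xi,-1)=1-\alpha$. It also makes the right-hand side of (A.5) vanish for all $u$, which proves (ii). $\square$

Theorems 3.1 and 6.1 rest on the following lemma.

**Lemma A.1.** *In the model (6.1), with $p\ge2$, assume that the even function $\rho$ is non-decreasing on $(0,b)$. Then there is a unique $r_*\in(a,b)$ with $\nu(\mathcal A_{r_*})=1-\alpha$. The sets*
$$
G=\mathcal A_*\setminus\mathcal W=\{\rho(x)<R\le r_*\},\qquad L=\mathcal W\setminus\mathcal A_*=\{x\le0,\ r_*<R\le\rho(x)\}
$$
*have the same positive $\nu$-measure. For every $\xi>0$ and every weight,*
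$$
\int_Ge^{\xi x}d\nu>\int_Le^{\xi x}d\nu\qquad\text{and}\qquad\int_GK\,d\nu<\int_LK\,d\nu .
$$

**Proof.** On $(a,b)$, the function $r\mapsto\nu(\mathcal A_r)$ increases continuously and strictly from $(1-\alpha)/2$ to one. This defines $r_*$. Since $\nu(\mathcal W)=1-\alpha$, we have $\nu(G)=\nu(L)$. Moreover, $L$ contains $\mathcal W\cap\{x<-r_*\}$, whose measure is $(1-\alpha)\nu\{x<-r_*\}>0$.

Let $x_*=\sup\{x\in(0,b):\rho(x)<r_*\}$. We have $0<x_*\le r_*$, because $\nu(G)>0$ and $\rho(x)\ge|x|$. Monotonicity of $\rho$ gives, up to null sets,
$$
G\subset\{|x|<x_*,\ R\le r_*\},\qquad L\subset\{x<-x_*,\ R>r_*\}.\tag{A.6}
$$
Thus $e^{\xi x}$ exceeds $e^{-\xi x_*}$ on $G$ and is below it on $L$. This proves the first inequality.

For the second, view $K$ as a function $K(x,R)$. By (A.3), it is strictly increasing in $R$ for fixed $x$. We claim that it is non-increasing in $x$ for fixed $R$. Take $z_1,z_2$ of equal norm with $\theta_0'z_1<\theta_0'z_2$. Let $T=I_p-2ww'$ be the reflection exchanging them, where $w=(z_1-z_2)/\|z_1-z_2\|$. Then
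$$
K(z_1)-K(z_2)=\frac12\int\big(\ell(\theta_0'\vartheta)-\ell(\theta_0'T\vartheta)\big)\big(e^{\xi\vartheta'z_1}-e^{\xi\vartheta'z_2}\big)\,d\sigma(\vartheta).
$$
We have $\theta_0'\vartheta-\theta_0'T\vartheta=2(\theta_0'w)(w'\vartheta)$ and $\theta_0'w<0$. Both factors in the integrand are therefore non-negative when $w'\vartheta\ge0$ and non-positive otherwise. This proves the claim.

By (A.6), on $G$ we have
$$
K(x,R)\le K(x,r_*)\le K(-x_*,r_*),
$$
whereas on $L$ we have
$$
K(x,R)\ge K(-x_*,R)>K(-x_*,r_*).
$$
The second inequality follows. $\square$

**Proof of Theorem 3.1.** Lemma A.1 applies, and together with (A.2) it gives (ii). The zones $C_r$ increase with $r$, so they are honest for $r\ge r_*$. For $r<r_*$, they fail at $\xi=0$. Since $\nu(G)>0$, we have $r_*^2>q$. The inclusions
$$
\{R>r_*,\ x\le0\}\subset\mathcal A_*^c\subset\{R>r_*\}
$$
are both strict in measure. Hence $\gamma_*/2<\alpha<\gamma_*$, which completes (i).

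Let $a_W(R)=\sigma(C^W)$, a non-increasing function of $R=\|Z\|$. Then
$$
A_*(\xi)-\tfrac12A_W(\xi)={\rm E}_{\xi\theta}\big[\big(1-\tfrac12a_W(R)\big)\mathbf 1\{R\le r_*\}\big],\tag{A.7}
$$
which gives the bounds in (iii). Finally, ${\rm P}_{\xi\theta}[R\le r_*]\le\Phi(r_*-\xi)$, whereas $A_W(\xi)\ge a_W(2\xi){\rm P}_{\xi\theta}[R\le2\xi]$, which is of order $\xi^{1-p}$. This proves the limit. $\square$

The optimality proofs use the part of (A.3) with $u\ge0$, evaluated on the boundary $y=\sqrt q$ of the Watson region:
$$
M(x)=\int_0^1\ell(u)e^{\xi ux}H_{p-1}\big(\xi\sqrt{q(1-u^2)}\big)\,d\omega(u).
$$
Put $\bar\rho=\bar\rho(x)=(x_+^2+q)^{1/2}$. The Cauchy–Schwarz inequality and (A.3) give
$$
\begin{aligned}
&M\le e^{\xi\bar\rho}&&\text{everywhere},\\
&K\ge M&&\text{on }\{y^2\ge q\},\\
&K\le M+e^{\xi\sqrt q}&&\text{on }\{x>0,\ y^2\le q\}.
\end{aligned}\tag{A.8}
$$

**Lemma A.2.** *In the setting of Lemma A.1, let $\psi$ come from an honest zone. Then, for every $\lambda\ge0$,*
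$$
m(\xi)\big(A_C^\ell(\xi)-A_*^\ell(\xi)\big)\ge\int(\psi-\mathbf 1_{\mathcal A_*})(K-M-\lambda)\,d\nu-\int_GM\,d\nu .
$$

**Proof.** Honesty gives $\int(\psi-\mathbf 1_{\mathcal W})e^{sx}d\nu\ge0$ for all $s\ge0$. The function $M+\lambda$ is a positive mixture of these exponentials, so $\int(\psi-\mathbf 1_{\mathcal W})(M+\lambda)\,d\nu\ge0$. Since $\nu(G)=\nu(L)$,
$$
\int(\psi-\mathbf 1_{\mathcal A_*})(M+\lambda)\,d\nu\ge\int_LM\,d\nu-\int_GM\,d\nu\ge-\int_GM\,d\nu .
$$
The result follows from (A.2). $\square$

**Proof of Theorem 4.1.** (i) We first note that $\int_{\mathcal A_*^c}\psi\,d\nu>0$. Otherwise, the inequality $\int\psi\,d\nu\ge1-\alpha=\nu(\mathcal A_*)$ would force $\psi=\mathbf 1_{\mathcal A_*}$ almost everywhere, contrary to the hypothesis and (A.4).

Apply Lemma A.2 with $\lambda=0$, and multiply by $e^{-\xi r_*}$. We bound the three contributions separately.

* On $G$, we have $\bar\rho\le r_*$. Hence $e^{-\xi r_*}\int_GM\,d\nu\le1$.
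* On $\mathcal A_*$, we have $K-M\le e^{\xi r_*}$. This follows from $K\le e^{\xi R}$ when $R\le r_*$, and from the last line of (A.8) otherwise. The contribution of $\mathcal A_*$ is thus at least $-1$.
* On $\mathcal A_*^c$, either $y^2>q$ or $x\le0$. In both cases, (A.8) gives $e^{-\xi r_*}(K-M)\ge-1$, and we have $R>\max(r_*,\bar\rho)$.

The measure $\ell(\theta_0'\vartheta)\,d\sigma(\vartheta)$ has full support, so $\xi^{-1}\log K(z)\to R$ as $\xi\to\infty$. Since $M\le e^{\xi\bar\rho}$, it follows that $e^{-\xi r_*}(K-M)\to\infty$ at every point of $\mathcal A_*^c$. Fatou's lemma now yields
$$
e^{-\xi r_*}m(\xi)\big(A_C^\ell(\xi)-A_*^\ell(\xi)\big)\to\infty,
$$
which proves (i).

(ii) Fix $\xi>0$ and put $k=r_*+3$. For small $\varepsilon>0$, choose invariant sets
$$
B_0\subset\mathcal A_*^c\cap\{R<r_*+1\},\qquad B_1\subset\mathcal A_*\cap\{r_*+2<R<k\},\qquad B_2\subset\mathcal A_*^c\cap\{x\ge2k\}
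$$
of measures $\varepsilon$, $\varepsilon$ and $\varepsilon^{3/2}$, with $B_2$ inside a fixed bounded set. Let $\psi$ be the indicator of $(\mathcal A_*\setminus B_1)\cup B_0\cup B_2$. Using (A.6) and the symmetry of $G$ in $x$, we obtain, for $s\ge0$,
$$
\int(\psi-\mathbf 1_{\mathcal W})e^{sx}d\nu\ge\nu(G)(1-e^{-sx_*})-\varepsilon(e^{sk}-e^{-sk})+\varepsilon^{3/2}e^{2sk}.
$$
The first term is at least a positive constant times $\min(s,1)$. The sum of the other two is at least $-2ke^k\varepsilon s$ for $s\le1$, and at least $-\sqrt\varepsilon/4$ for $s\ge1$. The associated equivariant zone is therefore honest for small $\varepsilon$.

For $\ell\equiv1$, we have $K=H_p(\xi R)$. The change in $m(\xi)A(\xi)$ is thus at most
$$
\varepsilon\big\{H_p(\xi(r_*+1))-H_p(\xi(r_*+2))\big\}+O(\varepsilon^{3/2}),
$$
which is negative for small $\varepsilon$. Hence $\underline A(\xi)<A_*(\xi)$. By (i), a uniformly smallest zone would have to coincide with $C^*$, so none exists. $\square$

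**Proof of Theorem 4.2.** Take $\ell\equiv1$, and write $H=H_p$ and $r=r_*$.

(i) We have $K=H(\xi R)$ and $M(x)+M(-x)=H(\xi\sqrt{x^2+q})$, and $M$ is increasing. Hence $M\le H(\xi\bar\rho)$ everywhere, and $M\ge H(\xi\bar\rho)-H(\xi\sqrt q)$ for $x>0$. With $\lambda=H(\xi r)$, it follows that $K-M-\lambda\le0$ on $\mathcal A_*$. Lemma A.2 then gives
$$
m(\xi)\big(A_*(\xi)-\underline A(\xi)\big)\le\int_{\mathcal A_*^c}\big(H(\xi\bar\rho)+H(\xi r)-H(\xi R)\big)_+d\nu+\int_GH(\xi\bar\rho)\,d\nu .\tag{A.9}
$$
We show that the right-hand side is $O(\lambda/\xi^2)$.

The derivative of $\log H$ increases to one. For large $\xi$, therefore,
$$
H(\xi t)\ge e^{\xi(t-s)/2}H(\xi s)\qquad\text{whenever }t\ge s\ge\sqrt q .\tag{A.10}
$$
On $\mathcal A_*^c$, we have $R>\max(\bar\rho,r)$, so the first integrand is at most $H(\xi\min(\bar\rho,r))\le\lambda$. On $\{x\le0\}$, both integrands are at most $H(\xi\sqrt q)$. By (A.10), this is exponentially small relative to $\lambda$.

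It remains to consider $x>0$. Both domains of integration then lie in $\{y^2>q\}$. On that set, the joint density of $(x,R)$, which is proportional to $Ry^{p-3}e^{-R^2/2}$, is bounded. Put $d(x)=|\bar\rho(x)-r|$. Since $x_*^2=r^2-q>0$, there is $c_0>0$ such that
$$
d(x)=\frac{|x-x_*|(x+x_*)}{\bar\rho(x)+r}\ge c_0|x-x_*|\qquad(x>0).
$$
By (A.10), the first integrand in (A.9) vanishes unless
$$
0<R-\max(\bar\rho,r)\le2\xi^{-1}e^{-\xi d(x)/2}.
$$
In the second integral, $R$ ranges over an interval of length $d(x)$, and the integrand is at most $\lambda e^{-\xi d(x)/2}$. The total contribution of $\{x>0\}$ is therefore at most a constant times
$$
\lambda\int_0^\infty\big(\xi^{-1}+d(x)\big)e^{-\xi d(x)/2}dx\le\frac{5\lambda}{\xi}\int_0^\infty e^{-c_0\xi|x-x_*|/4}dx=O(\lambda/\xi^2).
$$

On the other hand, Theorem 3.1(iii) and the bound $(\log H)'\le1$ give, for some $c_1>0$ and all large $\xi$,
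$$
m(\xi)\big(A_*(\xi)-\tfrac12A_W(\xi)\big)\ge\tfrac12H(\xi r-1)\,\nu\{r-\xi^{-1}<R\le r\}\ge c_1\lambda/\xi .
$$
Comparing this with (A.9) proves (i).

(ii) Let $z_\alpha=\Phi^{-1}(1-\alpha)$. An honest zone has ${\rm E}_0[\psi]\ge1-\alpha$, so the Neyman–Pearson lemma gives $\pi_C(\xi,u)\ge\Phi(z_\alpha-\xi)$ for every $u$. Using this for $u<0$ and Theorem 2.1(i) for $u\ge0$, we get
$$
\underline A(\xi)\ge\tfrac12A_W(\xi)+\tfrac12\Phi(z_\alpha-\xi).
$$
Together with (A.7) and ${\rm P}_{\xi\theta}[R\le r]\le\Phi(r-\xi)$, this gives
$$
2\big(A_*(\xi)-\underline A(\xi)\big)\le\Phi(r-\xi)-\Phi(z_\alpha-\xi)+\big(1-a_W(r)\big)\Phi(r-\xi).
$$

Now $z_\alpha\le\sqrt q<r<(\chi^2_{p,1-\alpha})^{1/2}$. As $\alpha\to0$, the squares of both extremes equal $2\log(1/\alpha)+O(\log\log(1/\alpha))$. Hence $r-z_\alpha\to0$ and $\sqrt q/(r+2)\to1$, so that $a_W(r)\ge a_W(r+2)\to1$. Since $\varphi(t)/\Phi(t+1)$ is bounded on $\mathbb R$, we conclude that
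$$
A_*(\xi)-\underline A(\xi)\le o(1)\,\Phi(r+1-\xi),
$$
uniformly in $\xi$.

Finally,
$$
\begin{aligned}
2\underline A(\xi)\ge A_W(\xi)&\ge a_W(r+2)\,{\rm P}_{\xi\theta}[R\le r+2]\\
&\ge a_W(r+2)\,{\rm P}[\chi^2_{p-1}\le2r+3]\,\big(\Phi(r+1-\xi)-\Phi(-r-1-\xi)\big).
\end{aligned}
$$
By log-concavity of $\Phi$, the ratio $\Phi(-r-1-\xi)/\Phi(r+1-\xi)$ is largest at $\xi=0$, where it tends to zero. Thus $2\underline A(\xi)\ge(1-o(1))\Phi(r+1-\xi)$ uniformly in $\xi$, which proves (ii). $\square$

**Proof of Theorem 5.1.** In the regimes of part (i), $\theta'Z_n$ has mean tending to infinity and variance at most $p$. Hence $\theta'Z_n>r_*$ with probability tending to one. On this event, $C_n^*$ is one half of the symmetric set $C_n^W$, and it contains $\theta$ if and only if $C_n^W$ does. Since $W_n(\theta)$ is asymptotically $\chi^2_{p-1}$, part (i) follows.

In any $\eta_n$-neighbourhood of uniformity, rotational symmetry gives ${\rm E}[X_{n1}X_{n1}']\to I_p/p$. By the law of large numbers,
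$$
W_n(\vartheta)=(1+o_{\rm P}(1))\big(\|Z_n\|^2-(\vartheta'Z_n)^2\big),\qquad\text{uniformly in }\vartheta .\tag{A.11}
$$
Under contiguity or strict contiguity, $Z_n$ converges weakly to $Z$, whose law gives no mass to the boundary of $\{z:\vartheta\in C^*(z)\}$. For each $\vartheta$, therefore,
$$
{\rm P}[\vartheta\in C_n^*\triangle C^*(Z_n)]\to0\qquad\text{and}\qquad{\rm P}[\vartheta\in C_n^*]\to{\rm P}_{\xi\theta}[\vartheta\in C^*],\tag{A.12}
$$
with $\xi=0$ under strict contiguity. The same holds for the Watson zones. Parts (ii) and (iii) follow from dominated convergence in $\vartheta$, Theorem 3.1 and (3.1). $\square$

**Proof of Theorem 5.2.** Define $\psi_n$ from $C_n$ by (A.1), with $O$ acting on the whole sample. Then
$$
A^\ell_{C_n}(\xi)=\int\ell(\theta'\theta_0)\,{\rm E}^{(n)}_{\xi\theta}[\psi_n]\,d\sigma(\theta).
$$
By Fatou's lemma, honesty along $(\xi_n)$ implies $\liminf_n{\rm E}^{(n)}_{\xi_n\theta_0}[\psi_n]\ge1-\alpha$.

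*(Under contiguity.)* For each $\mu\in\mathbb R^p$, we have, under ${\rm P}_0^{(n)}$,
$$
\log\frac{d{\rm P}^{(n)}_\mu}{d{\rm P}^{(n)}_0}=\mu'Z_n-\tfrac12\|\mu\|^2+o_{\rm P}(1);
$$
see Cutting, Paindaveine and Verdebout (2017), or the proof of Theorem 5.1 in PV. Every subsequence has a further subsequence along which $(\psi_n,Z_n)$ converges weakly under ${\rm P}_0^{(n)}$, say to $(\Psi,Z)$. Put $\psi(z)={\rm E}[\Psi\mid Z=z]$, which can be chosen invariant. By Le Cam's third lemma, ${\rm E}^{(n)}_\mu[\psi_n]\to{\rm E}_\mu[\psi]$ for every $\mu$ along this subsequence.

Thus $\psi$ defines an honest equivariant zone $C$, honesty at $\xi=0$ following by continuity. Moreover, $A_{C_n}^\ell(\xi)\to A_C^\ell(\xi)$ along the subsequence, for all $\xi$ and $\ell$. This proves the envelope bound.

Suppose that $\sigma(C_n\triangle C_n^*)$ does not tend to zero in probability. Start from a subsequence along which its expectation tends to some $\varepsilon>0$. By (A.12) and the argument for (A.4),
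$$
{\rm E}_0^{(n)}\big|\psi_n-\mathbf 1_{\mathcal A_*}(Z_n)\big|\to\varepsilon .
$$
Hence ${\rm E}|\Psi-\mathbf 1_{\mathcal A_*}(Z)|=\varepsilon$. This difference is non-positive when $Z\in\mathcal A_*$ and non-negative otherwise, so conditioning on $Z$ gives $\int|\psi-\mathbf 1_{\mathcal A_*}|\,d\nu=\varepsilon$. Theorems 4.1(i) and 5.1(ii) complete part (ii).

*(Beyond contiguity.)* For $\tau\perp\theta_0$ with $\|\tau\|<\xi_n$, let
$$
\theta_{n,\tau}=\tau/\xi_n+(1-\|\tau\|^2/\xi_n^2)^{1/2}\theta_0 .
$$
By Theorem 5.1 of PV, under ${\rm P}^{(n)}_{\xi_n\theta_0}$ the log-likelihood ratio of $\theta_{n,\tau}$ to $\theta_0$ is $\tau'Z_n-\|\tau\|^2/2+o_{\rm P}(1)$, and the projection of $Z_n$ on $\theta_0^\perp$ is asymptotically standard normal. The subsequence argument above, followed by the argument for (A.5), gives
$$
\liminf_n{\rm E}^{(n)}_{\xi_n\theta_{n,\tau}}[\psi_n]\ge{\rm P}[\|\tau+Y\|^2\le q],\qquad Y\sim\mathcal N(0,I_{p-1}).
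$$
In these coordinates, the surface element is at least $\xi_n^{1-p}d\tau$. The integral over $\tau$ of the right-hand side is the volume of the ball of radius $\sqrt q$. Fatou's lemma yields the lower bound $v$.

For $C_n^*$, the mean of $\theta'Z_n$ is $(1+o(1))\xi_n$, and $\|Z_n\|/\xi_n\to1$ in probability. By (A.11), $\xi_n^{p-1}\sigma(C_n^*)\to v$ in probability. We always have
$$
W_n(\vartheta)\ge\tfrac{p-1}p\big(\|Z_n\|^2-(\vartheta'Z_n)^2\big),
$$
so $\xi_n^{p-1}\sigma(C_n^*)$ is uniformly bounded on $\{\|Z_n\|\ge\xi_n/2\}$. By Hoeffding's inequality, the complementary event has probability at most $e^{-c_2\xi_n^2}$ for some $c_2>0$ and all large $n$. The convergence therefore also holds in expectation.

*(Under strict contiguity.)* The chi-square divergence of one observation from the uniform law is $O(\kappa_n^2)$, and $n\kappa_n^2\to0$. Hence the total variation distance between ${\rm P}^{(n)}_{\xi_n\theta}$ and ${\rm P}^{(n)}_0$ tends to zero, uniformly in $\theta$. This gives $A_{C_n}(\xi_n)={\rm E}^{(n)}_{\xi_n\theta_0}[\psi_n]+o(1)$, which proves part (iii). $\square$

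**Proof of Theorem 6.1.** Let $h$ be the density of $R$ under $\nu$. Given $x\in(0,b)$, the conditional density of $R$ at $t$ is proportional to
$$
h(t)\,t^{2-p}(t^2-x^2)^{(p-3)/2}\,\mathbf 1\{t>x\}.
$$
For $p\ge3$ and $0<x_1<x_2$, the ratio of the density at $x_2$ to that at $x_1$ is non-decreasing in $t>x_1$. Hence $\rho$ is non-decreasing on $(0,b)$, and $C^\nu\cap\{\vartheta:\vartheta'Z>0\}$ is a cap centred at $Z/\|Z\|$. Lemma A.1 and (A.2) give both strict inequalities. A smaller threshold gives coverage below $1-\alpha$ at $\xi=0$. $\square$

**Proof of Theorem 6.2.** Let $\nu$ be $\mathcal N(0,I_3)$ conditioned on $R>c$. The $\chi^2_2$ distribution is memoryless. Given $x$, therefore, $R^2-\max(x^2,c^2)$ is $\chi^2_2$ under $\nu$, and
$$
\rho(x)^2=\max(x^2,c^2)+q .
$$
Let $r$ be the threshold of Lemma A.1. Since $\nu(G)>0$, we have $r^2>c^2+q$. When $R>r$, the condition $R\le\rho(x)$ is then equivalent to $y^2\le q$. The protected version of $C^\nu$ is thus the zone $C_r$ of Section 3. Its defining equation reads $N(r)/\gamma=\alpha$, so $r=r_c$. Conditional honesty follows from Theorem 6.1.

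The proof of Theorem 4.1(i) uses only (A.4), (A.8), Lemma A.2, the inclusion $G\subset\{\bar\rho\le r\}$, and the form
$$
\mathcal A_*=\{R\le r\}\cup\{x>0,\ y^2\le q\},\qquad r^2>q .
$$
All of these hold here, the inclusion because $\rho\ge\bar\rho$. That proof therefore applies without change. $\square$

**Proof of Theorem 6.3.** There is nothing to prove if $R=\|Z\|\le r$. Otherwise, let $\hat\theta=Z/R$, let $d\vartheta$ denote surface measure, and let $\varphi_k$ be the $k$-variate standard normal density. In polar coordinates, the prior is $\xi\,d\xi\,d\vartheta$.

Put $w=R(I_p-\hat\theta\hat\theta')\vartheta$, so that $\|w\|^2=R^2-(\vartheta'Z)^2$. The map $\vartheta\mapsto w$ sends $C_r$ bijectively onto the ball $\{\|w\|^2\le q\}$ of $\hat\theta^\perp$, with $dw=R^{p-2}(\vartheta'Z)\,d\vartheta$. Since $\int_0^\infty\xi\varphi(\xi-t)\,d\xi\ge t$, the unnormalized posterior mass of $C_r$ satisfies
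$$
\int_{C_r}\varphi_{p-1}(w)\int_0^\infty\xi\varphi(\xi-\vartheta'Z)\,d\xi\,d\vartheta\ge R^{2-p}\int_{\|w\|^2\le q}\varphi_{p-1}(w)\,dw=(1-\alpha)R^{2-p}.
$$
The normalizing constant is $\int\|\mu\|^{2-p}\varphi_p(Z-\mu)\,d\mu$. It is at most $R^{2-p}$, because $\|\mu\|^{2-p}$ is superharmonic. The result follows. $\square$
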